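# Counterfeit Artifacts: Fundamental Limits of Attention-Constrained Inference in Untrusted Communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community whose members can each examine only a few records must rely on short public reports, some of which may be forged. We determine what such a community can learn. Each of $N$ decoders inspects $B$ records and publishes a $J$-bit artifact, and an omniscient adversary replaces a fraction $\beta$ of the artifacts. Our main result is that, below explicit ceilings, the community is worth $\Theta(B\sqrt{JN}/\beta)$ trusted records. For a $d$-dimensional Gaussian mean and $J\ge d$, this determines the epistemic throughput to within $O(d)$ bits and gives the optimal error $\sqrt{d\beta/B}\,(JN)^{-1/4}$. Overlapping inspection therefore breaks the $\beta/\sqrt B$ error floor of Byzantine-robust estimation from disjoint data, with no extra reading or communication. The converse covers every assignment and every encoding, and rests on a transport inequality for local functions of low entropy. The same law governs testing between two arbitrary distributions. Finally, for a scalar mean, logarithmically many rounds of unpredictable audits raise the effective sample size to nearly $\min\{NB,B^2/\beta^2\}$, which is optimal up to logarithms.

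## 1 Introduction

### 1.1 Background and key problem

Attention-constrained inference (ACI), introduced by You [1], describes a world with many records and little capacity to examine them. Its figure of merit is *epistemic throughput*, the information gained under log-loss. The theory in [1] treats a community of decoders as a single agent, because their findings are shared through genuine public artifacts. Only the total budget then matters. That paper also asks for artifacts that resist counterfeiting, and leaves adversaries and verification ladders for future work.

Once artifacts can be forged, attention has two competing uses.

1. **Coverage:** reading records that nobody else has read, which reduces sampling noise.
2. **Cross-checking:** reading records that others have read, which exposes forgeries.

Suppose $N$ decoders read $B$ records each and a fraction $\beta$ of their reports is forged. With pure coverage, the estimation error stays above order $\beta/\sqrt B$ [2]. With enough cross-checking for exact recovery, each record needs more than $2\beta N$ readers [5], so fewer than $B/(2\beta)$ records are covered. At both extremes, a growing community stops learning. We determine the best design in between.

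### 1.2 Main contributions

**A square-root law for untrusted communities.** For a $d$-dimensional Gaussian target, $K$ records and $J$-bit artifacts, we prove (Theorems 5 and 7) that

$$
\mathrm{Gain}=\frac d2\log(1+n^\star)\pm O(d),\qquad
n^\star=\min\Big\{K,\ NB,\ \frac{B\sqrt{JN}}{\beta},\ \frac{dB^2}{\beta^2}\Big\}. \tag{1}
$$

The converse holds for all parameters. Achievability assumes $J\ge d$, $\beta$ below a universal constant, and $N\ge C\log(2NB)$. It loses a logarithm in the term $NB$ only. The four terms have separate meanings.

- *Supply* ($K$) and *total attention* ($NB$) are the limits that remain without an adversary.
- *Corroboration* ($B\sqrt{JN}/\beta$) is the new limit. It grows as the square root of the number of published bits.
- *Contamination* ($dB^2/\beta^2$) arises because the adversary can overrule all readers of a fraction $\beta/B$ of the records.

**An optimal design.** Cut $n$ records into $m\approx JN$ blocks, taking $d=1$ for illustration. Each decoder reads random blocks and publishes a hash of their rounded sums. The adversary can then falsify about $\beta n/B$ blocks. Sampling noise already amounts to $\sqrt m$ wrong blocks, and equating the two gives $n\approx B\sqrt{JN}/\beta$.

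**The law is not specific to Gaussians.** For any two distributions, the community tests as well as one analyst holding $\min\{K,NB,B\sqrt{JN}/\beta\}$ samples at contamination level $\beta/B$, and no better. This holds up to constants and the same logarithm (Theorem 12).

**Escaping the square root.** For $d=1$, a ladder of $r$ unpredictable audit rounds replaces $\sqrt{JN}$ by $(JN)^{r/(r+1)}$, up to logarithms (Theorem 10). Logarithmically many rounds remove the corroboration limit.

### 1.3 Paper organization

Earlier work is reviewed in Section 2, and the model is set up in Section 3. Section 4 states the results, which Section 5 interprets. Appendix A treats arbitrary binary claims. All proofs are in Appendices B and C.

## 2 Related Work

### 2.1 Robust inference from disjoint data

Yin et al. [2] proved the lower bound $\Omega(\beta/\sqrt B+\sqrt{d/(NB)})$ for workers holding disjoint samples, regardless of communication. Zhu et al. [3] studied the dependence on dimension, and Qiao and Valiant [4] found the same floor for untrusted batches. In ACI the records are public, so disjointness is a design choice. For $J=d$, our optimal error is the geometric mean of the two terms in the bound of [2].

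### 2.2 Redundancy and coding

DRACO [5] recovers a sum exactly, with redundancy linear in the number of adversaries. DETOX [6] needs only logarithmic redundancy, but fixes the corrupt workers before drawing the assignment. ByzShield [7] is the closest construction to ours. It combines an expander assignment with a majority vote on each block against an omniscient adversary, and workers report every block they hold. Other schemes use one-bit coded votes [8], compressed cyclic codes [9], or approximate recovery from erasures [10].

To our knowledge, this literature does not determine the statistical accuracy attainable with a given load and message length. Our code combines random binning with the error-reduction idea of Spielman [11].

### 2.3 Transport and information usage

Marton [12] bounded Hamming transport cost by relative entropy for product measures. Artifacts built on overlapping records are far from independent, so we need a different inequality. Its information step follows the principle behind Russo and Zou [13], the Fisher information bounds of Barnes, Han and Özgür [14], and the enrichment lemma of [1]. We also use the Gaussian rotation of Maurey and Pisier [15].

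### 2.4 Audits and robust statistics

Spot-checking claimed block sums appears in the proofs of proximity of Gur and Rothblum [16], and recursive spot-checking in Rothblum, Vadhan and Wigderson [17]. Interactive gradient codes [18] settle disputes through computations at the server. All three have a trusted party with access to the data, which our model lacks.

Our ladder uses a telescoping estimator in the style of multilevel Monte Carlo [19]. The test in Appendix A adapts Huber's clipped likelihood ratio [20]. Lemma 13 follows the direction-by-direction approach to robust means, as in [21].

## 3 System Model

Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $d_H$ is Hamming distance. The letters $c,C$ denote positive universal constants that may change between lines. Unlike in [1], $B$ and $J$ are budgets of a single decoder.

### 3.1 Records, decoders, and artifacts

**Assumption 1 (Records).** The target is $\Theta\sim\mathcal N(0,I_d)$, with density $p$. Given $\Theta$, the records $X_1,\dots,X_K$ are i.i.d. $\mathcal N(\Theta,I_d)$.

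**Definition 2 (Design).** A public seed $\omega$, independent of $(\Theta,X)$, assigns to each decoder $j\in[N]$ a set $S_j\subseteq[K]$ with $|S_j|\le B$ and a measurable map $f_j$. The decoder's artifact is
$$A_j=f_j(X_{S_j})\in\{0,1\}^J .$$

The sets may overlap arbitrarily. As in the routing model of [1], they are chosen before the records are read.

### 3.2 Counterfeits

**Assumption 3 (Adversary).** The adversary sees $(\omega,\Theta,X)$ and publishes any $\tilde A$ with $d_H(A,\tilde A)\le\beta N$, where $\beta\in(0,1]$. A reader sees only $(\omega,\tilde A)$.

### 3.3 Log-loss and resolution

The reader reports a density $q(\cdot\mid\omega,\tilde A)$. The *robust epistemic throughput* is
$$
\Gamma=\sup_{\text{design},\,q}\ \inf_{\text{adversary}}\ \mathbb E\log\frac{q(\Theta\mid\omega,\tilde A)}{p(\Theta)} .
$$
The *resolution* $\Delta$ is the infimum of those $\delta$ for which some design and estimator achieve $\mathbb P(|\hat\theta-\Theta|\le\delta)\ge2/3$ against every adversary.

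Put $L=\log(2NB)$. Define $n^\star$ by (1), and let $n_\star$ be the same minimum with $NB/L$ in place of $NB$.

## 4 Main Theoretical Results

### 4.1 A fundamental tradeoff between coverage and cross-checking

How many artifacts must change to make one world look like another? Fix the seed and let $k_i$ be the number of decoders that read record $i$, so that $\sum_ik_i\le NB$. For two laws of $A$, let $W$ be the minimum expected Hamming distance over their couplings.

**Lemma 4 (Artifact transport bound).** Let the records be independent. Suppose those in a set $I$ have density $p_s$, $s\in[0,s_1]$, while the laws of the others do not depend on $s$. Assume $s\mapsto p_s$ is continuously differentiable in $L^1$, with $\partial_sp_s=\ell_sp_s$ for $0<s<s_1$. Then the laws $\nu_s$ of $A$ satisfy
$$
W(\nu_0,\nu_{s_1})\le\int_0^{s_1}\sum_{i\in I}k_i\,\mathbb E_s\big|\mathbb E_s[\ell_s(X_i)\mid A]\big|\,ds. \tag{2}
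$$
If $k_i\le NB/n$ for all $i\in I$, then
$$
W(\nu_0,\nu_{s_1})\le NB\sqrt{\frac{2\ln2\cdot JN}{n}}\int_0^{s_1}\sqrt{\mathbb E_s\ell_s^2}\,ds. \tag{3}
$$

An adversary who edits records and recomputes the artifacts pays $NB$ per unit of total variation. Lemma 4 saves a factor of order $\sqrt{JN/n}$. The saving arises because $JN$ bits say little about most individual records.

**Theorem 5 (Converse).** For all parameters,
$$
\Gamma\le\frac d2\log(1+n^\star)+8d,\qquad \Delta\ge c\sqrt{d/n^\star}.
$$
The bound on $\Delta$ holds even if the adversary can only erase $\beta N$ artifacts.

The attack in the proof concedes the most heavily read records. It draws a false target from the posterior given those records, and makes all remaining evidence agree with it.

### 4.2 Achievability with hashed block summaries

The next lemma turns many corrupt artifacts into few corrupt blocks, even when $J=1$.

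**Lemma 6 (Error reduction).** Let $\beta\le1/32$ and $\Lambda\ge1$. Consider $m$ disjoint blocks of $b\le B$ records, each with a summary $Y_a$ computable from that block. Let $\mathcal T\subseteq\Sigma^m$, and assume
$$
N\ge72\Lambda,\quad mb\le\frac{NB}{144\Lambda},\quad m\le2^\Lambda,\quad|\Sigma|\le2^{J\Lambda},\quad|\mathcal T|\le2^{JN/48}.
$$
There is a random design with the following property. For each fixed $Y\in\mathcal T$, with probability at least $1-5\cdot2^{-\Lambda}$, the reader recovers all but $\varepsilon m$ summaries against every adversary, where $\varepsilon=64\beta b/B$.

**Theorem 7 (Achievability).** Suppose $\beta\le c$, $J\ge d$ and $N\ge CL$. Then
$$
\Gamma\ge\frac d2\log(1+n_\star)-Cd,\qquad \Delta\le C\sqrt{d/n_\star}.
$$

When the third term of (1) is the smallest in $n_\star$, the two theorems match.

**Corollary 8 (Tight fourth-root law).** Under the hypotheses of Theorem 7, suppose also that $\beta\ge L\sqrt{J/N}$, $B\ge\beta\sqrt{JN}/d$ and $K\ge B\sqrt{JN}/\beta$. Then
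$$
\Gamma=\frac d2\log\frac{B\sqrt{JN}}\beta\pm O(d),\qquad
\Delta\asymp\sqrt{\frac{d\beta}{B}}\;(JN)^{-1/4}.
$$

For example, take one-bit artifacts, $d=1$, a small constant $\beta$, and $N=B^2$. Disjoint inspection gives error of order $B^{-1/2}$, while the optimum is of order $B^{-1}$.

### 4.3 Verification ladders

The adversary of Theorem 5 knows every cross-check in advance. We now remove that knowledge.

**Definition 9 ($r$-window protocol).** The process of Section 3 runs $r$ times on the same records, with budgets $B$, $J$ and $\beta N$ in each window. Each window has a fresh seed, which the adversary learns when that window begins. Designs may depend on previously published artifacts. Write $\Delta_r$ for the resolution.

**Theorem 10 (Ladders).** Let $d=1$, $\beta\le c$, $N\ge CL$ and $1\le r\le L$. Then
$$
\frac{c}{\min\{K,\ rNB,\ r^2LB^2/\beta^2\}}\le\Delta_r^2\le
\frac{CrL^2}{\min\{K,\ NB,\ \frac B\beta(JN)^{r/(r+1)},\ B^2/\beta^2\}} .
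$$

For $r=\lfloor L\rfloor$ we have $(JN)^{r/(r+1)}\ge N/2$. The effective sample size is then $\min\{K,NB,B^2/\beta^2\}$, up to a factor $O(L^3)$ in either direction.

**Remark 11 (Other distributions).** Inequality (3) needs only finite Fisher information. Appendix A uses it to characterize every binary testing problem.

## 5 Discussion and Conclusion

### 5.1 Positioning: from shared budgets to shared trust

With genuine artifacts, ACI depends on total attention alone [1]. With counterfeits, its division matters. In the regime of Corollary 8, doubling each member's attention is worth as much as quadrupling the membership. The same limit on resolution applies when reports are only suppressed, as in worst-case publication bias.

### 5.2 Design principles suggested by the law

First, decoders should overlap in many small pieces. Fixed committees that read identical records can be captured one at a time.

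Second, an artifact need not state a conclusion. The optimal artifacts here are checksums, which are informative only in combination.

Third, audits should be chosen after claims are published. Theorems 5 and 10 separate announced from unannounced audits by a polynomial factor.

### 5.3 Limitations and open directions

We have not shown that the exponent $r/(r+1)$ is optimal for fixed $r\ge2$. The logarithmic gap in the term $NB$ and achievability for $J<d$ also remain open. Theorem 5 does not cover decoders that choose later records from the contents of earlier ones. Finally, our reader uses exhaustive search, and we do not give an efficient decoder.

## Appendix A. A General Benchmark: Arbitrary Binary Claims

### A.1 The testing model

Replace Assumption 1 by two hypotheses: the records are i.i.d. from $P$, or from $Q$, on an arbitrary standard Borel space. Let $\mathrm{Err}$ be the infimum, over designs and tests, of the sum of the two worst-case error probabilities. With $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, define
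$$
h_\epsilon=\inf\{H^2(P',Q'):\ \mathrm{TV}(P,P')\le\epsilon,\ \mathrm{TV}(Q,Q')\le\epsilon\}.
$$
The quantity $1/h_\epsilon$ is the order of the sample size needed to separate Huber's least favorable pair [20]. Let $n^\sharp=\min\{K,NB,B\sqrt{JN}/\beta\}$, and let $n_\sharp$ be the same minimum with $NB/L$ in place of $NB$.

### A.2 The solvable region

**Theorem 12 (All binary claims).** There are universal constants $c,C$ such that, for every $P$ and $Q$:

1. If $n^\sharp\,h_{\beta/(8B)}\le c$, then $\mathrm{Err}\ge1/2$.
2. If $n_\sharp\,h_{C\beta/B}\ge C$, $\beta\le c$ and $N\ge CL$, then $\mathrm{Err}\le1/10$.

For a haystack example, let a record be informative with probability $p_0$, and let inspection reveal whether it is. Informative records are $\mathcal N(\pm\delta,1)$ with $\delta\le1$. Then $h_\epsilon\asymp p_0\delta^2$ for $\epsilon\le cp_0\delta$, and $h_\epsilon=0$ for $\epsilon\ge Cp_0\delta$. Under the side conditions of part 2 and for $\beta\ge L\sqrt{J/N}$, the detection threshold is therefore
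$$
\delta^2\asymp\frac1{p_0K}+\frac{\beta}{p_0B\sqrt{JN}}+\frac{\beta^2}{p_0^2B^2}.
$$

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4

By Kantorovich–Rubinstein duality, $W(\nu_0,\nu_{s_1})$ is the maximum of $\mathbb E_{s_1}g(A)-\mathbb E_0g(A)$ over functions $g$ that are $1$-Lipschitz for $d_H$. For such a function,
$$\frac d{ds}\mathbb E_sg(A)=\sum_{i\in I}\mathbb E_s[\ell_s(X_i)g(A)].$$

Let $A^{-i}$ be $A$ with the artifacts of all readers of record $i$ set to zero. It is a function of $A$ and is independent of $X_i$. Since $\mathbb E_s\ell_s=0$ and $|g(A)-g(A^{-i})|\le k_i$,
$$
\mathbb E_s[\ell_s(X_i)g(A)]=\mathbb E_s\big[\ell_s(X_i)\,(g(A)-g(A^{-i}))\big]\le k_i\,\mathbb E_s\big|\mathbb E_s[\ell_s(X_i)\mid A]\big| .
$$
Integrating gives (2).

For (3), drop the subscript $s$ and let $\chi(A)$ be the sign of $\mathbb E[\ell(X_i)\mid A]$. By Cauchy–Schwarz and Pinsker's inequality,
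$$
\mathbb E\big|\mathbb E[\ell(X_i)\mid A]\big|
=\mathbb E\big[\ell(X_i)(\mathbb E[\chi\mid X_i]-\mathbb E\chi)\big]
\le\sqrt{\mathbb E\ell^2}\,\sqrt{2\ln2\cdot\mathrm I(X_i;A)} .
$$
Independence of the records gives $\sum_i\mathrm I(X_i;A)\le\mathrm H(A)\le JN$. Also $\sum_{i\in I}k_i^2\le(NB)^2/n$. Cauchy–Schwarz over $i$ finishes the proof. ∎

### B.2 Proof of Theorem 5

Condition on the seed. If the adversary does nothing, the reader sees a function of at most $\min\{K,NB\}$ records. Both bounds then hold with this number in place of $n^\star$, by the Gaussian posterior formula. It remains to prove them with
$$n^\circ=\min\{B\sqrt{JN}/\beta,\ dB^2/\beta^2\}\ge1 .$$

**The attack at scale $n$.** Let $n\ge1$ be an integer. Call record $i$ *heavy* if $k_i>NB/n$, and *light* otherwise. There are fewer than $n$ heavy records. Let $Z$ consist of them, padded to $n$ samples with fresh draws from $\mathcal N(\Theta,I_d)$. Given $Z$, the target has law $\mathcal N(\mu,\tau^2I_d)$ with $\tau^2=1/(n+1)$. The adversary draws a conditionally independent copy $\Theta'$ from this law.

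Let $\nu_\phi$ be the law of $A$ when the heavy records are frozen and the light records are i.i.d. $\mathcal N(\phi,I_d)$. Given $(Z,\Theta,\Theta')$, the true artifact vector $A$ has law $\nu_\Theta$. The adversary samples $A^{(n)}$ given $A$ from an optimal coupling of $\nu_\Theta$ and $\nu_{\Theta'}$. Since $A^{(n)}$ then has conditional law $\nu_{\Theta'}$,
$$A^{(n)}\text{ is independent of }\Theta\text{ given }Z. \tag{4}$$

**Its cost.** Write $\Theta=\mu+\tau G$ and $\Theta'=\mu+\tau G'$. Apply (2) to the light records along the path
$$\phi_s=\mu+\tau(G\cos s+G'\sin s),\qquad0\le s\le\pi/2 .$$
The score is $\langle\dot\phi_s,x-\phi_s\rangle$. Let $u_i(a)=\mathbb E[X_i-\phi_s\mid A=a]$, computed in the model defining $\nu_{\phi_s}$.

The function $u_i$ and the law $\nu_{\phi_s}$ depend only on $(Z,\phi_s)$. The velocity $\dot\phi_s\sim\mathcal N(0,\tau^2I_d)$ is independent of this pair. Averaging over the velocity gives
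$$
\mathbb E\,d_H(A,A^{(n)})\le\tau\sqrt{2/\pi}\int_0^{\pi/2}\mathbb E\sum_{i\text{ light}}k_i|u_i|\,ds,
$$
where $u_i$ is evaluated at a draw from $\nu_{\phi_s}$.

If $\xi$ is a standard Gaussian vector and $u=\mathbb E[\xi\mid E]$ for an event $E$, Jensen's inequality gives
$$e^{|u|^2}\le\mathbb E[e^{\langle u,\xi\rangle}\mid E]\le e^{|u|^2/2}/\mathbb P(E).$$
Hence $\sum_i|u_i(a)|^2\le2\ln(1/\nu_{\phi_s}(a))$, and so $\mathbb E\sum_i|u_i|^2\le2\ln2\cdot JN$. We also have $\mathbb E|u_i|\le\sqrt d$. Using $\sum_{\text{light}}k_i^2\le(NB)^2/n$ with the first bound and $\sum k_i\le NB$ with the second,
$$
\mathbb E\,d_H(A,A^{(n)})\le1.5\,NB\min\Big\{\frac{\sqrt{JN}}n,\sqrt{\frac dn}\Big\}.
$$
Call the attack *feasible* if $d_H(A,A^{(n)})\le\beta N$. For $\lambda\ge1$ and $n\ge\lambda^2n^\circ$, Markov's inequality yields
$$\mathbb P(\text{infeasible})\le1.5/\lambda. \tag{5}$$

**Resolution.** Take $n=\lceil225n^\circ\rceil$. Choose the couplings so that exchanging $\Theta$ and $\Theta'$ transposes them. If the attack is feasible, erase the positions where $A$ and $A^{(n)}$ differ. Otherwise do nothing.

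On the feasible event, the joint law of $\Theta$, $\Theta'$ and the published word is symmetric in $\Theta,\Theta'$. Take $\delta=c\tau\sqrt d$ with $c$ small, so that $\mathbb P(|\Theta-\Theta'|\le2\delta)\le0.1$. Outside that event no estimate is within $\delta$ of both targets. Therefore
$$\mathbb P(|\hat\theta-\Theta|\le\delta)\le0.1+\tfrac12(1+0.1)<2/3 .$$
A replacing adversary obtains the same symmetry by writing zero in those positions.

**Throughput.** Prepare the attacks at all scales $n_t=4^t\lceil n^\circ\rceil$, $t\ge0$, with side samples $Z_t$. Publish $A^{(n_\kappa)}$, where $\kappa$ is the first feasible index. By (5), $\mathbb P(\kappa>t)\le1.5\cdot2^{-t}$, so $\mathbb E\kappa\le2.5$.

Put $R_t=q(\Theta\mid A^{(n_t)})/p(\Theta\mid Z_t)$. By (4), $\mathbb ER_t\le1$. Jensen's inequality gives
$$\mathbb E\log R_\kappa\le\mathbb E(\kappa+1)+\log\mathbb E\sum_t2^{-t-1}R_t\le3.5 .$$
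Moreover, for every $t$,
$$\log\frac{p(\Theta\mid Z_t)}{p(\Theta)}\le\frac d2\log(1+n_t)+\frac{|\Theta|^2}2\log e,\qquad1+n_t\le2\cdot4^t(1+n^\circ).$$
The expected gain is thus at most $\frac d2\log(1+n^\circ)+(2.5+0.5+0.73)d+3.5$, which proves the claim. ∎

### B.3 Proof of Lemma 6

Let $k=\min\{\lfloor B/b\rfloor,m\}$ and $D=Nk/m$. The hypotheses give $72\Lambda\le D\le N$. Each decoder draws $k$ blocks uniformly with replacement, and applies its own uniformly random function $\Sigma^k\to\{0,1\}^J$ to their summaries. The reader outputs any $Y'\in\mathcal T$ whose artifact vector is within $\beta N$ of $\tilde A$. The true $Y$ qualifies, so the artifact vectors of $Y$ and $Y'$ are within $2\beta N$.

**Expansion.** Put $\mu_s=\min\{N,Ds\}$. For a fixed set of $s$ blocks, the number of decoders touching it is binomial with mean $N(1-(1-s/m)^k)\ge\mu_s/2$. By Chernoff's bound, it falls below $\mu_s/4$ with probability at most $e^{-\mu_s/16}$.

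For $s\le\lceil N/D\rceil$ we have $\mu_s\ge Ds/2$. A union bound over these sets costs
$$\sum_{s\ge1}m^se^{-Ds/32}\le2\cdot2^{-\Lambda}.$$
Every larger set contains one of size $\lceil N/D\rceil$. We may therefore assume that every set of $s$ blocks is touched by at least $\mu_s/4$ decoders.

**Hashing.** Fix $Y'\in\mathcal T$ that differs from $Y$ in $s\ge32\beta m/k$ blocks. These blocks are touched by $t\ge\mu_s/4\ge8\beta N$ decoders. Each of them has a hash collision independently with probability $2^{-J}$.

Distance at most $2\beta N$ requires at least $3t/4$ collisions. The binary divergence satisfies $\mathrm{KL}(3/4\,\|\,2^{-J})\ge J/6$ bits for every $J\ge1$. This event therefore has probability at most $2^{-J\mu_s/24}$.

For each $s$ with $Ds\le N$, there are at most $(m|\Sigma|)^s\le2^{2J\Lambda s}$ candidates, each with probability at most $2^{-3J\Lambda s}$. Their total is at most $2\cdot2^{-\Lambda}$. The other candidates contribute at most $|\mathcal T|2^{-JN/24}\le2^{-\Lambda}$.

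Outside these events, fewer than $32\beta m/k$ summaries are wrong. If $k=m$, none is wrong. Otherwise $k\ge B/(2b)$, which gives the claim. ∎

### B.4 A robust mean lemma

**Lemma 13.** Let $\xi_1,\dots,\xi_m\in\mathbb R^d$ be i.i.d. and symmetric, with covariance at most $2I_d$. Let $\varepsilon\le1/16$ and $\rho=\varepsilon+\sqrt{d/m}$. There is an estimator $\hat\mu$ such that, whenever $w_a=\mu+\xi_a$ for all but $\varepsilon m$ adversarially chosen indices,
$$\mathbb P(|\hat\mu(w)-\mu|>x\rho)\le Cx^{-1/2}\qquad(x>0).$$

*Proof.* Let $R=4(1+\sqrt{d/m})$, and let $\psi$ clip to $[-R,R]$. For a unit vector $v$, let $h_v$ be the midpoint of the roots of $h\mapsto\sum_a\psi(\langle w_a,v\rangle-h)$. Choose $\hat\mu$ to minimize $\sup_v|h_v-\langle\hat\mu,v\rangle|$. We may take $\mu=0$. Since $h_{-v}=-h_v$, we have $|\hat\mu|\le2\bar h$, where $\bar h=\sup_vh_v$.

For every $1$-Lipschitz $\varphi$, symmetrization and the contraction principle [22] give
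$$
\mathbb E\sup_{|v|\le1}\frac1m\sum_a\big[\varphi(\langle\xi_a,v\rangle)-\mathbb E\varphi(\langle\xi_a,v\rangle)\big]\le2\sqrt{2d/m}. \tag{6}
$$
The supremum is nonnegative, as $v=0$ shows.

Suppose $\bar h>y\ge8\varepsilon R$. Some $v$ then has $\sum_a\psi(\langle w_a,v\rangle-y)\ge0$, and hence $\frac1m\sum_a\psi(\langle\xi_a,v\rangle-y)\ge-2\varepsilon R$. By symmetry and Chebyshev's inequality,
$$
-\mathbb E\psi(\langle\xi_1,v\rangle-y)=\int_0^y\mathbb P(|\langle\xi_1,v\rangle-u|<R)\,du\ge\tfrac12\min\{y,R/2\}.
$$
So the supremum in (6), for $\varphi=\psi(\cdot-y)$, is at least $\frac14\min\{y,R/2\}$. Markov's inequality gives
$$\mathbb P(\bar h>y)\le C\sqrt{d/m}\,/\min\{y,R\}. \tag{7}$$

If also $y\ge2R$, at least half of the $\langle w_a,v\rangle$ exceed $y-R\ge y/2$, and at least $m/4$ of these are uncorrupted. Then $\sup_v\frac1m\sum_a|\langle\xi_a,v\rangle|\ge y/8$. By (6) this supremum has mean at most $R$, so $\mathbb P(\bar h>y)\le8R/y$.

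Use (7) for $y<2R$, and the geometric mean of the two bounds for $y\ge2R$. This gives $\mathbb P(\bar h>y)\le C(\rho/y)^{1/2}$. For $y<8\varepsilon R\le32\rho$ the bound is trivial. ∎

### B.5 Proof of Theorem 7

We use two elementary facts.

- For $x\ge1$, a ball of radius $x\sqrt D$ contains at most $(7x)^D$ points of $\mathbb Z^D$, by comparing volumes.
- If $U$ is uniform on $[-\frac12,\frac12]$, then so is $\mathrm{round}(w+U)-U-w$, for every $w$.

**Parameters.** Let $\Lambda=8L$ and $n=\lfloor cn_\star\rfloor$. We may assume $n\ge1$, since otherwise the prior suffices. Set
$$m_0=\lfloor JN/(528d)\rfloor,\qquad b=\lceil n/m_0\rceil,\qquad m=\lfloor n/b\rfloor .$$
The hypotheses give $m_0\ge L$, and also $b\le B$ and $n\le NB/(144\Lambda)$ if $c$ is small. Moreover $m\le m_0$ and $n/2\le mb\le n$. Either $b=1$ and $m=n$, or $b\le2n/m_0$ and $m\ge m_0/4$.

**Summaries.** The seed supplies independent dithers $U_a$, uniform on $[-\frac12,\frac12]^d$. Define
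$$Y_a=\mathrm{round}\Big(b^{-1/2}\sum_{i\in\text{block }a}X_i+U_a\Big).$$
Then $Y_a-U_a=\sqrt b\,\Theta+\xi_a$. The $\xi_a$ are i.i.d., symmetric and independent of $\Theta$, with covariance $\frac{13}{12}I_d$.

Let $\mathcal T$ contain the integer arrays $y$ with $\sum_a|y_a-z|^2\le16md$ for some $z\in\mathbb Z^d$ satisfying $|z|\le2n^2\sqrt d$. Counting lattice points,
$$|\mathcal T|\le(14n^2)^d\,28^{md}\le2^{11dm_0}\le2^{JN/48}.$$
Each entry lies in an alphabet of size at most $(42n^2)^d\le2^{J\Lambda}$. Thus Lemma 6 applies.

Take $z$ nearest to $\sqrt b\,\Theta$. Then $Y\in\mathcal T$ whenever $|\Theta|\le n\sqrt d$ and the $md$-dimensional Gaussian noise has norm at most $2.5\sqrt{md}$. The probability that one of these conditions or the code fails is at most
$$n^{-2}+e^{-m}+5\cdot2^{-\Lambda}\le Cn^{-1/4}.$$

**Estimation.** Subtract the dithers from the decoded summaries, and apply Lemma 13 with $\varepsilon=64\beta b/B\le1/16$. Let $\hat\theta$ be the projection of $\hat\mu/\sqrt b$ onto the ball of radius $n\sqrt d$. We claim that
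$$\frac\rho{\sqrt b}\le\frac{64\beta\sqrt b}B+\sqrt{\frac{2d}n}\le C\sqrt{\frac dn}.$$
If $b=1$, this follows from $n\le dB^2/\beta^2$. Otherwise $b\le Cnd/(JN)$, and it follows from $n\le B\sqrt{JN}/\beta$.

Let $V=|\hat\theta-\Theta|\sqrt{n/d}$. Against every adversary, $\mathbb P(V>x)\le Cx^{-1/2}+Cn^{-1/4}$. We also always have $V\le\sqrt n\,(n+|\Theta|/\sqrt d)$. Using the first bound for $x\le2n^{3/2}$ and the second beyond it,
$$\mathbb P(V>x)\le Cx^{-1/6}. \tag{8}$$
This proves the bound on $\Delta$.

**Log-loss.** Report the mixture $q=\sum_{t\ge0}2^{-t-1}\mathcal N(\hat\theta,4^tI_d/n)$. Let $t$ be the least nonnegative integer with $2^t\ge V$. Keeping only that component,
$$\log\frac{q(\Theta)}{p(\Theta)}\ge\frac d2\log n-(d+1)(t+1).$$
By (8), $\mathbb Et\le C$, which proves the bound on $\Gamma$. ∎

### B.6 Proof of Theorem 10

**Construction.** Let $\bar n$ be the minimum in the upper bound, and let $\Lambda=C_0L$ with $C_0$ a large constant. Let $n$ be the largest power of two not exceeding $c\bar n/L$. If there is none, the prior suffices.

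Let $m_0$ be the largest power of two not exceeding $JN/(48\Lambda)$, and put $m=\min\{n,m_0\}$. Let $\lambda$ be the least power of two with $\lambda\ge m^{1/(r+1)}$. Fix nested partitions of the first $n$ records, with block sizes
$$b_1=n/m,\qquad b_{l+1}=\max\{1,b_l/\lambda\}.$$

In window $l$, exactly $m$ blocks of size $b_l$ are *active*. All first-level blocks are active. The seed of window $l+1$ selects a uniformly random subset of $mb_{l+1}/b_l$ active blocks, whose sub-blocks become the next active blocks.

Let $X_i^\circ=\mathrm{round}(X_i+U_i)$, with dithers fixed in the first window. Given $\Theta$, these variables are independent and sub-Gaussian with mean $\Theta$. The summary of a block is its sum $T_a=\sum X_i^\circ$. Each window applies Lemma 6 to the active blocks with fresh randomness, taking $\Sigma=\mathbb Z\cap[-2^{\Lambda-2},2^{\Lambda-2}]$ and $\mathcal T=\Sigma^m$. Its hypotheses hold if $c$ is small.

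With probability at least $0.9$, the following three statements hold:

- $|\Theta|\le10$;
- the mean $\bar X$ of the $n$ rounded records is within $C/\sqrt n$ of $\Theta$;
- every block of every level has $|T_a-b_l\Theta|\le w_l:=C\sqrt{b_lL}$.

Call this event $E$. On $E$ all summaries lie in $\Sigma$. The $r$ codes fail with total probability at most $0.05$.

The reader clips the decoded sums of window $l$ to within $2w_l$ of their median. Suppose $E$ holds and the code succeeds. The median is then within $w_l$ of $b_l\Theta$, so correct sums are unchanged. At most a fraction $\varepsilon_l=64\beta b_l/B$ of the sums are wrong, each by at most $4w_l$.

**The estimator.** Let $M_l$ be the per-record mean implied by these clipped sums over all active blocks. Let $M_l'$ be the same mean over the blocks selected for the next window. Set
$$\hat\theta=M_1+\sum_{l<r}(M_{l+1}-M_l').$$
Write $e_l,e_l'$ for the errors of $M_l,M_l'$ relative to the true means of the rounded records they cover. Since $M_{l+1}$ and $M_l'$ cover the same records,
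$$\hat\theta-\bar X=\sum_{l<r}(e_l-e_l')+e_r .$$

Condition on the data and everything through window $l$. Then $e_l'$ is the mean of a uniform sample without replacement, of size at least $m/\lambda$, from a population with mean $e_l$. Multiply $e_l-e_l'$ by the indicator that $E$ holds and window $l$ decoded successfully. The results are martingale differences, with variances at most
$$\frac\lambda m\,\varepsilon_l\Big(\frac{4w_l}{b_l}\Big)^2\le\frac{CL\lambda\beta}{mB}.$$

If $b_1=1$, these differences vanish. Otherwise $m=m_0$, and
$$\frac{\beta}{Bm^{r/(r+1)}}\le\frac{CL}{\bar n}. \tag{9}$$
As $\lambda\le2m^{1/(r+1)}$, the total variance is at most $CrL^2/\bar n$.

The last term satisfies $e_r^2\le CL\beta^2b_r/B^2$. If $b_r=1$, this is at most $CL/\bar n$. Otherwise $b_r\le n\,m^{-2r/(r+1)}$, and (9) gives $e_r^2\le CL^2/\bar n$. Since $1/n\le CL/\bar n$, Chebyshev's inequality proves the upper bound.

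**Converse.** In an honest execution, the records listed in order of first inspection are i.i.d. given $\Theta$. The transcript is a function of the seeds and at most $\min\{K,rNB\}$ of them. This gives the first two terms.

For the third, let $\delta=c\beta/(rB\sqrt L)$ and $\Theta'=\delta\lfloor\Theta/\delta\rfloor$. The adversary maximally couples each $X_i$, independently, to some $X_i'\sim\mathcal N(\Theta',1)$. It publishes the honest execution on $X'$ for as long as its budget allows.

An artifact needs replacing only if its decoder reads a record with $X_i\ne X_i'$. Given $\Theta$, $X'$ and the seeds, the two records differ with probability
$$\Big(1-e^{(\Theta-\Theta')(X_i'-\Theta')-(\Theta-\Theta')^2/2}\Big)_+\le\delta|X_i'-\Theta'|+\delta^2 .$$
The expected maximum of $|X_i'-\Theta'|$ over the at most $rNB$ inspected records is at most $C\sqrt L$. So the expected number of replacements is at most $CrNB\delta\sqrt L\le\beta N/10$, and the budget suffices with probability at least $0.9$.

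The law of the execution on $X'$ depends on $\Theta$ only through $\Theta'$. Given $\Theta'$ with $|\Theta'|\le3$, the density of $\Theta$ is at most $C/\delta$. Hence $\Delta_r\ge c\delta$. ∎

## Appendix C. Proofs for Appendix A

### C.1 Proof of Theorem 12, part 1

Fix the seed, and let $\epsilon=\beta/(8B)$ and $n=\lceil n^\sharp\rceil$. Choose admissible $P',Q'$ whose Hellinger distance $H$ satisfies $nH^2\le4c$. If $n^\sharp=\min\{K,NB\}$, call every inspected record heavy. Otherwise define heavy records as in B.2. In both cases there are at most $n$ of them.

Change the law of the records in four steps.

1. Move all records from $P$ to $P'$. A coordinatewise coupling changes at most $\epsilon NB$ artifacts in expectation.
2. Move the heavy records to $Q'$. The total variation distance is at most $\sqrt nH$.
3. Move the light records to $Q'$ along $p_s=(1-s)p'+sq'$.
4. Move all records to $Q$, again at expected cost at most $\epsilon NB$.

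In step 3, Cauchy–Schwarz gives $(\sqrt{p'}+\sqrt{q'})^2\le p_s/(s(1-s))$. Hence $\mathbb E_s\ell_s^2\le H^2/(s(1-s))$, and the integral in (3) is at most $\pi H$. If any light record is inspected, then $B\sqrt{JN}\le\beta n$. By (3), this step costs at most $4\beta N\sqrt nH$.

Glue the four couplings. The artifact vectors under $P$ and $Q$ differ in more than $\beta N$ places with probability at most $\frac14+5\sqrt nH$, which is at most $\frac12$ for small $c$. Under $P$, the adversary publishes the $Q$-vector whenever its budget allows. Under $Q$ it does nothing. The two error probabilities sum to at least $1/2$. ∎

### C.2 Proof of Theorem 12, part 2

**A clipped statistic.** Let $\epsilon=C\beta/B$, $\nu=P+Q$ and $t=d(P-Q)/d\nu$. Since $h_\epsilon>0$,
$$\int t_+\,d\nu=\int t_-\,d\nu=\mathrm{TV}(P,Q)>2\epsilon .$$
Choose $\theta_\pm>0$ with $\int(\pm t-\theta_\pm)_+\,d\nu=\epsilon$. As $\nu$ has mass $2$, we have $\theta_\pm\ge\epsilon/2$. Let $f$ be $t$ clipped to $[-\theta_-,\theta_+]$.

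Then $\int f\,d\nu=0$. The measures $(1\pm f)\nu/2$ are probability laws within $\epsilon/2$ of $P$ and $Q$, and their squared Hellinger distance is at most $\int f^2d\nu$. The gap
$$g:=\mathbb E_Pf-\mathbb E_Qf=\int ft\,d\nu=\int f^2d\nu+\epsilon(\theta_++\theta_-)$$
therefore satisfies
$$h_\epsilon\le\int f^2d\nu\le g\le2,\qquad|f|\le g/\epsilon,\qquad g\ge\epsilon^2. \tag{10}$$

**Summaries.** Let $n=\lceil25600/g\rceil$. Taking the constant in the theorem large makes $n/n_\sharp$ as small as we wish. Let $m_0=\lfloor JN/C_1\rfloor$ for a large constant $C_1$, and define $b,m$ as in B.5. Put
$$\sigma=\sqrt{bg},\qquad T_a=\sum_{i\in\text{block }a}(f(X_i)-\mathbb E_Qf),\qquad Y_a=\mathrm{round}(T_a/\sigma+U_a).$$
The variable $\hat T_a=\sigma(Y_a-U_a)$ is $T_a$ plus independent uniform noise. Its variance is at most $2\sigma^2$. Its mean is $0$ under $Q$ and $\sigma^2$ under $P$.

Let $\mathcal T$ consist of the lattice points within $C\sqrt m$ of $0$ or of $(\sigma,\dots,\sigma)$. By Markov's inequality, $Y\in\mathcal T$ with probability at least $0.99$. The set has size $2^{O(m)}$, and its entries are $O(\sqrt m+\sqrt B)$. Lemma 6 thus applies with $\Lambda=C_0L$, and fails with probability at most $0.01$.

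**The test.** Let $\psi$ clip to $[-\tau,\tau]$, where $\tau=2\sigma+\sigma^2+2g/\epsilon$. We first show that
$$\mathbb E_P\psi(\hat T_a)-\mathbb E_Q\psi(\hat T_a)\ge bg/2 . \tag{11}$$
Switch the $b$ records from $Q$ to $P$ one at a time. At each switch write $\hat T_a=T'+f(X)$, with $T'$ independent of the switched record $X$. Then $\mathrm{Var}\,T'\le2\sigma^2$ and $|\mathbb ET'|\le\sigma^2+g/\epsilon$.

By Chebyshev's inequality, $\Psi(z)=\mathbb E\psi(T'+z)$ has slope at least $1/2$ on $|z|\le g/\epsilon$. Since $f$ and $t$ have the same sign, the switch gains $\int(\Psi(f)-\Psi(0))\,t\,d\nu\ge g/2$. Summing gives (11).

The reader averages $\psi(\hat T_a)$ over the decoded summaries, and thresholds midway between the two means. With the true summaries, this average deviates from its mean by more than $bg/8$ with probability at most $128/(mbg)\le0.01$. Wrong summaries move it by at most
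$$2\tau\cdot\frac{64\beta b}B=128\,bg\cdot\frac\beta B\Big(2\sqrt{b/g}+b+\frac2\epsilon\Big).$$

Each of the three terms can be made as small as needed. We have $\beta b/B\le\beta$ and $\beta/(B\epsilon)=1/C$. If $b=1$, then $\sqrt{b/g}\le1/\epsilon$ by (10). Otherwise $b\le2n/m_0$ and $1/g\le n$, so
$$\frac\beta B\sqrt{b/g}=O\Big(\frac{\beta n}{B\sqrt{JN}}\Big)=O(n/n_\sharp).$$
For suitable constants the displacement is below $bg/8$. Each error probability is then at most $0.03$. ∎
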